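\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\vv}{\mathbb{V}}
\newcommand{\vx}{\mathbb{X}}
\newcommand{\vy}{\mathbb{Y}}
\newcommand{\mta}{\mathbf{A}}
\newcommand{\mtb}{\mathbf{B}}
\newcommand{\mtm}{\mathbf{M}}
\newcommand{\mtx}{\mathbf{X}}
\newcommand{\mty}{\mathbf{Y}}
\newcommand{\vcx}{\mathbf{x}}
\newcommand{\vcy}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PFR}{P_{\mathrm{FR}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the rank of random finite field matrices with prescribed zeros: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A short proof is given of a theorem of Salmond, Grant, Grivell and Chan. The theorem concerns random matrices over a finite field that have zeros in prescribed positions and independent uniform elements elsewhere. It states that prescribing more zeros does not raise the probability of full rank. The proof reduces one row modulo the span of the others, after which it only remains to note that a uniform element of a larger space is less likely to be zero. It needs no auxiliary lemma, determinant or case analysis. It applies to matrices of every shape, and gives the same inequality for the probability that the rank is at least $r$, for every $r$.
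\end{abstract}

\section{Introduction}\label{sn:intro}

Let $\mtm$ be an $n\times k$ random matrix over the finite field $\F_q$. Suppose that a fixed set of its positions always hold zero, and that the other positions are filled independently and uniformly from $\F_q$. Salmond, Grant, Grivell and Chan~\cite{SGGC14} proved that enlarging the set of zero positions never makes full rank more likely, and deduced a lower bound on the probability of full rank. We will prove their theorem by comparing the sizes of two nested sets.

We keep the notation of~\cite{SGGC14}, starting with the distribution.

\begin{definition}
Let $\mtb\in\F_2^{n\times k}$. We write $\mtm\sim\U(\mtb,q)$ if the elements $m_{ij}$ of $\mtm\in\F_q^{n\times k}$ are independent, with $m_{ij}$ uniform on $\F_q$ when $b_{ij}=1$, and $m_{ij}=0$ when $b_{ij}=0$.
\end{definition}

Equivalently, the rows of $\mtm$ are independent, and row $i$ is uniform on the coordinate subspace
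\begin{equation}\label{eq:rowspace}
\{\mathbf{v}\in\F_q^k : v_j=0 \text{ whenever } b_{ij}=0\}.
\end{equation}
The quantity to be compared for different patterns $\mtb$ is the \emph{full rank probability}
\begin{equation}
\PFR(\mtm)\triangleq\Pr\bigl(\rank(\mtm)=\min(n,k)\bigr).
\end{equation}

Earlier arguments for its monotonicity are of two kinds: a) those that count vectors in subspaces, and b) those that work with the determinant or with other multilinear forms.

The original proof~\cite{SGGC14} is of the first kind. It changes a single element of the pattern and fixes every column but the one containing that element. It then distinguishes three cases by the rank of the fixed columns. A lemma on dimensions of intersections divides the main case into two subcases, and the full rank completions are counted in each.

A shorter proof, of the second kind, was given by Jang, Kaplan, Lee and Yu~\cite[Section~4]{JKLY26} for square matrices over prime fields. They too change a single element. They regard the determinant as a linear form in the row containing it, and separate cases according to the vanishing of the coefficients. Lovett~\cite[Claim~3.2]{Lovett19} used additive characters to show that restricting a multilinear form to a subspace cannot increase its analytic rank. His argument can be adapted to the present problem by combining the maximal minors into one form, as in the proof of~\cite[Claim~1.6]{Lovett19}.

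For the all-one pattern $\one^{n\times k}$, the full rank probability is classical~\cite{Landsberg93}. We need its value only to turn monotonicity into explicit bounds, and recall the usual proof in the Appendix.

\begin{lemma}\label{lm:full}
If $\mtm\sim\U(\one^{n\times k},q)$ and $n\leq k$, then
\begin{equation}
\PFR(\mtm)=\prod_{i=k-n+1}^{k}\left(1-\frac{1}{q^i}\right).
\end{equation}
\end{lemma}

Our proof shares with~\cite{SGGC14,JKLY26} the step of fixing all rows or columns but one. Its other ingredient is the standard fact that a linear image of a uniform vector is uniform. This fact appears in the moment calculations of~\cite[Section~2.1]{JKLY26}, and a quotient by the span of earlier columns is used for band matrices in the proof of~\cite[Theorem~2.6]{JKLY26}. The contribution here is the observation that, in the quotient by the fixed rows, this fact proves the whole theorem, for every shape and every rank at once.

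\section{Main Results}\label{sn:main}

For $\mta,\mtb\in\F_2^{n\times k}$, write $\mta\preceq\mtb$ if $\mta$ has a zero wherever $\mtb$ does. Throughout, $q$ is any prime power.

Theorem~\ref{th:mono} contains~\cite[Theorem~1]{SGGC14} as the case $r=\min(n,k)$, and Theorem~\ref{th:bound} is the resulting bound~\cite[Theorem~2]{SGGC14}. Both are proved in the Appendix.

\begin{theorem}\label{th:mono}
Suppose $\mta\preceq\mtb\in\F_2^{n\times k}$, $\mtx\sim\U(\mta,q)$ and $\mty\sim\U(\mtb,q)$. For every integer $r$,
\begin{equation}\label{eq:mono}
\Pr\bigl(\rank(\mtx)\geq r\bigr)\leq\Pr\bigl(\rank(\mty)\geq r\bigr).
\end{equation}
In particular, $\PFR(\mtx)\leq\PFR(\mty)$.
\end{theorem}

\begin{theorem}\label{th:bound}
In the setting of Theorem~\ref{th:mono}, suppose also that
\[
\mta=\diag\bigl(\one^{n_1\times k_1},\dots,\one^{n_L\times k_L}\bigr),
\]
with $n_\ell\leq k_\ell$ for every $\ell$. Then
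\begin{equation}\label{eq:bound}
\PFR(\mty)\geq\PFR(\mtx)
=\prod_{\ell=1}^{L}\ \prod_{i=k_\ell-n_\ell+1}^{k_\ell}\left(1-\frac{1}{q^i}\right)
\geq\left(1-\frac1q\right)^n.
\end{equation}
\end{theorem}

For square matrices, the last expression in~\eqref{eq:bound} is the earlier bound of Ho \emph{et al.}~\cite{Ho06}. The upper bound~\cite[Theorem~3]{SGGC14} follows as well.

\begin{theorem}
If $\mtb\in\F_2^{n\times k}$ with $n\leq k$, and $\mtm\sim\U(\mtb,q)$, then
\begin{equation}
\PFR(\mtm)\leq\prod_{i=k-n+1}^{k}\left(1-\frac{1}{q^i}\right),
\end{equation}
and the pattern $\mtb=\one^{n\times k}$ attains this value.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:mono} the all-one pattern maximises the full rank probability, and Lemma~\ref{lm:full} evaluates the maximum.
\end{proof}

\section{Discussion}\label{sn:discussion}

The simplification comes from the way one probability is written. Let $\vx$ and $\vv$ be subspaces of $\F_q^k$, let $\vcx$ be uniform on $\vx$, and let $\pi$ be reduction modulo $\vv$. Then
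\[
\Pr(\vcx\in\vv)=\frac{|\vv\cap\vx|}{|\vx|}=\frac{1}{|\pi(\vx)|}.
\]
The count in~\cite{SGGC14} corresponds to the first fraction. Its numerator and denominator can both grow with $\vx$, and the intersection lemma and the subcases serve to compare their growth. The second fraction has a constant numerator, so its monotonicity is immediate.

The quotient map also takes the place of the determinant in~\cite{JKLY26}. If the matrix is square and the fixed rows are linearly independent with span $\vv$, then $\F_q^k/\vv$ is one-dimensional and $\pi$ may be identified with the determinant as a function of the remaining row. However, $\pi$ is defined whatever the shape of the matrix and the rank of the fixed rows, and its coefficients never need to be examined. Rectangular matrices, degenerate realisations and lower ranks therefore need no separate treatment.

The proof does not use the special form of the subspaces~\eqref{eq:rowspace}. Inequality~\eqref{eq:mono} thus holds whenever each matrix has independent rows, and row $i$ of $\mtx$ and of $\mty$ is uniform on subspaces $\vx_i\subseteq\vy_i$ respectively. In the language of random linear coding, this covers a receiver that collects one independent uniform combination from each of several senders, each holding an arbitrary fixed subspace. Independence of the rows cannot simply be dropped. The $n\times n$ scalar matrices form a subspace of the diagonal matrices, yet their full rank probability $1-1/q$ exceeds $(1-1/q)^n$ when $n\geq2$.

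\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lm:full}]
If the first $j$ rows are linearly independent, their span contains $q^j$ of the $q^k$ vectors, so the next row avoids it with probability $1-q^{j-k}$. Multiply over $j=0,1,\dots,n-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mono}]
We can pass from $\mta$ to $\mtb$ one row at a time, so assume that they agree outside row $i$. The other rows then have the same distribution in $\mtx$ and $\mty$, and are independent of row $i$. It suffices to prove~\eqref{eq:mono} with these rows fixed at any common realisation. Let $\vv$ be their span and $\pi:\F_q^k\to\F_q^k/\vv$ the quotient map. Each matrix has rank $\dim\vv$ if $\pi$ sends its row $i$ to zero, and rank $\dim\vv+1$ otherwise.

The $i$-th rows $\vcx$ of $\mtx$ and $\vcy$ of $\mty$ are uniform on subspaces $\vx\subseteq\vy$, by~\eqref{eq:rowspace}. The non-empty fibres of a linear map all have the same size, so $\pi(\vcx)$ and $\pi(\vcy)$ are uniform on $\pi(\vx)\subseteq\pi(\vy)$ respectively. Hence
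\begin{equation}
\Pr\bigl(\pi(\vcx)=0\bigr)=\frac{1}{|\pi(\vx)|}\geq\frac{1}{|\pi(\vy)|}=\Pr\bigl(\pi(\vcy)=0\bigr).
\end{equation}
Thus $\mtx$ is at least as likely as $\mty$ to have the smaller of the two possible ranks, which gives~\eqref{eq:mono}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bound}]
This deduction follows~\cite{SGGC14}. The first inequality is Theorem~\ref{th:mono}. Since $n=\sum_\ell n_\ell\leq k$ and rank is additive over diagonal blocks, $\mtx$ has full rank exactly when block $\ell$ has rank $n_\ell$ for every $\ell$. The blocks are independent, so Lemma~\ref{lm:full} gives the product in~\eqref{eq:bound}. That product has $n$ factors, and each is at least $1-1/q$ because $i\geq k_\ell-n_\ell+1\geq1$.
\end{proof}

\end{document}
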